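\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Convergence Proof for Reliable Level Set Estimation\\ under Input Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the settings of a machine can be imposed only up to a random error, one would like to know which settings give an acceptable output with high probability.
Iwazaki, Inatsu and Takeuchi (2019) designed a Gaussian process method for this task and proved that it stops after finitely many evaluations with probability 1.
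Their proof combines a variance convergence theorem from another paper with a compactness and covering argument.
In this paper, we give a self-contained proof, less than a page long, that uses neither.
At an accumulation point of the inputs, the limiting posterior variance $v$ must be a fixed point of the one-step update, $v=v-v^2/(v+\sigma^2)$, and is therefore zero.
The Borel--Cantelli lemma and bounded convergence finish the proof.
Only three of the four original conditions are used.
\end{abstract}

\section{Introduction}
A machine on a production line rarely runs at exactly the setting that its operator requests.
A setting can thus be trusted only if the output stays within specification for most of the inputs that it may produce.
\citet{iwazaki2019} named the problem of finding such settings from a few costly tests \emph{Input Uncertain Reliable Level Set Estimation (IU-rLSE)}.
Their method models the output by a Gaussian process (GP), builds a credible interval for the reliability of each candidate setting, and continues testing until every candidate is classified.

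They proved two theorems, one on accuracy and one on convergence.
The first is an application of Chebyshev's inequality.
The second, which is their main theoretical result, says that the method stops with probability 1.
The obstacle is that the tests are themselves subject to input error.
The learner can neither evaluate at a chosen point nor repeat an evaluation, and yet the posterior variance must become small over a continuum of inputs.

In this paper, we prove the convergence theorem without any quantitative bound on the posterior variance.
The variance at a point decreases, so it has a limit.
If inputs keep falling near that point, then the variances just before and just after those evaluations have the same limit.
The only variance that an evaluation leaves unchanged is zero.

\paragraph{Related Work}
GP methods for level set estimation include those of \citet{bryan2006}, \citet{gotovos2013} and \citet{zanette2018}.
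The only earlier proof of the IU-rLSE convergence theorem that we know is the one in \citet{iwazaki2019}.
For its central lemma, that the variance vanishes on finite sets, it refers to the proof of a theorem of \citet{inatsu2019}.
Later, \citet{iwazaki2020} bounded the stopping time of a different algorithm, which controls the uncertain variable during testing and uses a modified threshold.

It is known in several forms that the variance vanishes where inputs accumulate.
\citet{vazquez2010} show this for noise-free observations.
With noise, \citet{scott2011} and \citet{lederer2019} derive explicit bounds in terms of the number of inputs in a small ball, the latter for all Lipschitz kernels.
Our argument needs no such bound.
It is closer in spirit to \citet{bect2019}, who show that uncertainty vanishes when the one-step gain does.
Their theory concerns stepwise uncertainty reduction designs for a continuous sample path of the prior, and uses supermartingales and convergence of Gaussian measures.
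We apply the same principle to a single deterministic sequence of numbers.

Three further ideas are borrowed.
The accumulation of random inputs on their support is familiar from nearest neighbor theory \citep{cover1967}.
The splitting of the integral in \eqref{eq:split} is taken from \citet{iwazaki2019}.
The kernel metric bound in Appendix~\ref{app:cond} appears in \citet[Appendix G]{curi2020}.

\paragraph{Contribution}
This paper contributes the following:
\begin{itemize}
\item We prove the convergence theorem of \citet{iwazaki2019} from the one-step GP update, the second Borel--Cantelli lemma and the bounded convergence theorem.
A fixed-point equation takes the place of the imported variance theorem, and no uniform convergence is needed.
\item We show that either one of the two continuity conditions of that theorem can be deleted, although not both.
\end{itemize}

\section{Preliminaries}
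Let $D\subset\R^d$ be compact, let $\X\subset D$ be a finite set of candidates, and let $f:D\to\R$ be an unknown measurable function.
A request for $\bx\in\X$ produces a fresh random input $\bs\in D$ with known density $g_\bx$.
The learner observes $\bs$ and $y=f(\bs)+\varrho$, where $\varrho\sim\mathcal{N}(0,\sigma^2)$ is independent noise and $\sigma^2>0$.
Given $h\in\R$ and $\alpha\in(0,1)$, the reliability of $\bx$ and the sets to be identified are
\[
p^*_\bx=\int_D\1[f(\bs)<h]\,g_\bx(\bs)\,d\bs,\qquad
\mathcal{H}=\{\bx\in\X\mid p^*_\bx>\alpha\},\qquad \mathcal{L}=\X\setminus\mathcal{H}.
\]
Let $\nu$ be the distribution with density $|\X|^{-1}\sum_{\bx\in\X}g_\bx$, and let $\tilde D$ be the union of the supports of the $|\X|$ input distributions.
By the definition of support, every open set that meets $\tilde D$ has positive $\nu$-measure.
Since a distribution on $\R^d$ is carried by its support, $\int_{\tilde D}g_\bx(\bs)\,d\bs=1$ for every $\bx\in\X$.

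\subsection{Gaussian Process}
The learner uses the prior $\mathcal{GP}(0,k)$, where $k$ is a measurable positive definite kernel on $D$.
The data $\{(\bs_i,y_i)\}_{i=1}^t$ give the posterior mean, covariance and variance
\begin{equation}\label{eq:post}
\mu_t(\bs)=\bm{k}_t(\bs)^\top\bm{C}_t^{-1}\bm{y}_t,\quad
k_t(\bs,\bs')=k(\bs,\bs')-\bm{k}_t(\bs)^\top\bm{C}_t^{-1}\bm{k}_t(\bs'),\quad
\sigma_t^2(\bs)=k_t(\bs,\bs),
\end{equation}
where $\bm{k}_t(\bs)=(k(\bs_i,\bs))_{i\le t}$, $\bm{C}_t=(k(\bs_i,\bs_j))_{i,j\le t}+\sigma^2\bm{I}_t$ and $\bm{y}_t=(y_i)_{i\le t}$ \citep{gpml}.
Initial training data, if present, are included in every posterior and are not counted in $t$.
Conditioning on the observations one at a time gives the usual update
\begin{equation}\label{eq:update}
\sigma_t^2(\bs)=\sigma_{t-1}^2(\bs)-\frac{k_{t-1}(\bs,\bs_t)^2}{\sigma_{t-1}^2(\bs_t)+\sigma^2}.
\end{equation}
This is an algebraic identity in $\bs_1,\dots,\bs_t$, so it holds however the inputs were chosen.

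\section{IU-rLSE Method}
In this section, we recall the method of \citet{iwazaki2019}.

\subsection{Estimation of $\mathcal{H}$}
Let $\Phi$ be the standard normal distribution function.
Put $\Phi_t(\bs)=\Phi\bigl((h-\mu_t(\bs))/\sigma_t(\bs)\bigr)$, read as $\1[\mu_t(\bs)<h]$ if $\sigma_t(\bs)=0$, and define
\[
\mu_t^{(p)}(\bx)=\int_D\Phi_t(\bs)\,g_\bx(\bs)\,d\bs,\qquad
\gamma_t^2(\bx)=\int_D\Phi_t(\bs)\bigl(1-\Phi_t(\bs)\bigr)\,g_\bx(\bs)\,d\bs.
\]
For $\beta>0$, the credible interval $Q_t(\bx)=[l_t(\bx),u_t(\bx)]$ has endpoints $\mu_t^{(p)}(\bx)\mp\beta^{1/2}\gamma_t(\bx)$.
For $\epsilon>0$, the estimated sets are
\[
\mathcal{H}_t=\{\bx\in\X\mid l_t(\bx)>\alpha-\epsilon\},\qquad
\mathcal{L}_t=\{\bx\in\X\mid u_t(\bx)\le\alpha+\epsilon\}.
\]
The method stops at $T=\inf\{t\mid\mathcal{H}_t\cup\mathcal{L}_t=\X\}$ and returns $\mathcal{H}_T$ and $\mathcal{L}_T$.
A candidate that lies in both sets may be given either label.

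\subsection{Selection of Evaluation Points}
Fix a sequence of probabilities $\eta_t\in[0,1]$.
At trial $t$, the method draws an independent Bernoulli variable $r_t$ with mean $\eta_t$.
If $r_t=1$, it requests a uniformly random candidate.
If $r_t=0$, it requests a maximizer of an acquisition function computed from the past data; the form of this function plays no role below.
Writing $\F_t$ for the history of the first $t$ trials, including $r_1,\dots,r_t$, we have
\begin{equation}\label{eq:explore}
\PR(r_t=1,\ \bs_t\in B\mid\F_{t-1})=\eta_t\,\nu(B)\qquad\text{for every Borel set }B.
\end{equation}
As in the original analysis, limits in $t$ refer to the process in which the trials continue after $T$.

\section{Theoretical Result}
In this section, we state the accuracy and convergence theorems.
The first is included so that both guarantees of the method are proved here; it is not used for the second.
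Define the loss $e_\alpha(\bx)$ as $\max\{0,\alpha-p^*_\bx\}$ if $\bx$ is assigned to $\mathcal{H}_T$, and as $\max\{0,p^*_\bx-\alpha\}$ if it is assigned to $\mathcal{L}_T$.

\begin{theorem}[{\citealp[Theorem 4.1]{iwazaki2019}}]\label{thm:acc}
Let $f$ be a jointly measurable draw from the prior.
Let $\alpha,\delta\in(0,1)$, $\epsilon>0$ and $\beta=|\X|/\delta$.
Then the probability that the method stops with $\max_{\bx\in\X}e_\alpha(\bx)>\epsilon$ is at most $\delta$.
\end{theorem}
See Appendix~\ref{app:acc} for the proof.

The convergence theorem of \citet[Theorem 4.2]{iwazaki2019} asserts that $T<\infty$ with probability 1 when all four of the following conditions hold.
\begin{description}
\item[(A1)] $\sum_{t=1}^\infty\eta_t=\infty$.
\item[(A2)] For every $\xi>0$ there is $\delta_\xi>0$ such that, with probability 1,
\[
\limsup_{t\to\infty}\ \max_{\bx\in\X}\int_D\1\bigl[|\mu_t(\bs)-h|<\delta_\xi\bigr]\,g_\bx(\bs)\,d\bs<\xi .
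\]
\item[(A3)] The kernel $k$ is continuous at $(\bs,\bs)$ for every $\bs\in\tilde D$.
\item[(A4)] For every $\xi>0$ and $\bs\in\tilde D$ there is $\rho>0$ such that $|\sigma_t^2(\bs)-\sigma_t^2(\bs')|<\xi$ for all $t\ge1$, all inputs $\bs_1,\dots,\bs_t\in\tilde D$, and all $\bs'\in D$ with $\|\bs'-\bs\|<\rho$.
\end{description}
We prove it without (A3).
The function $f$ may be fixed or random.

\begin{theorem}\label{thm:conv}
Suppose that {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold, and let $\alpha\in(0,1)$, $\epsilon>0$ and $\beta>0$.
Then, with probability 1, $\max_{\bx\in\X}\gamma_t(\bx)\to0$ and $T<\infty$.
\end{theorem}
Appendix~\ref{app:conv} contains the whole proof.
Separately, Appendix~\ref{app:cond} shows that (A3) implies (A4), so the theorem also holds under (A1)--(A3).

For comparison, the earlier proof has two parts.
The part in \citet{inatsu2019} finds how many inputs near a point make its variance small, cuts time into blocks that each supply one such input with high probability, deduces convergence in probability, and upgrades this to almost sure convergence.
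The part in \citet{iwazaki2019} proves that $\tilde D$ is compact and uses a finite subcover to make the convergence uniform.
Below, one application of the Borel--Cantelli lemma treats all points of $\tilde D$ at once, and one limit in \eqref{eq:update} shows that the variance vanishes at each of them.
Pointwise convergence is enough, because the integrand of $\gamma_t^2$ is bounded.

\section{Conclusion}
We gave a short proof that the IU-rLSE method stops with probability 1, under fewer conditions than were originally assumed.
The proof uses the selection rule only through its random exploration step, so it applies to any acquisition function.
Like the original theorem, it gives no bound on the stopping time.

\appendix

\section{Proof of Theorem \ref{thm:acc}}\label{app:acc}
This is the Chebyshev argument of \citet{iwazaki2019}, with the random stopping time treated explicitly.

\begin{proof}
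Each input depends only on the past and on randomness independent of $f$, so the conditional law of $f(\bs)$ given $\F_t$ is $\mathcal{N}(\mu_t(\bs),\sigma_t^2(\bs))$.
By Jensen's inequality,
\[
\bigl(p^*_\bx-\mu_t^{(p)}(\bx)\bigr)^2\le\int_D\bigl(\1[f(\bs)<h]-\Phi_t(\bs)\bigr)^2g_\bx(\bs)\,d\bs ,
\]
and the right side has conditional mean $\gamma_t^2(\bx)$.
Chebyshev's inequality gives $\PR(p^*_\bx\notin Q_t(\bx)\mid\F_t)\le1/\beta$.
(If $\gamma_t(\bx)=0$, this probability is zero.)
Since $\{T=t\}\in\F_t$,
\[
\PR\bigl(T<\infty\text{ and }p^*_\bx\notin Q_T(\bx)\text{ for some }\bx\bigr)\le\sum_t\PR(T=t)\,\frac{|\X|}{\beta}\le\delta .
\]
If $p^*_\bx\in Q_T(\bx)$, then $\bx\in\mathcal{H}_T$ implies $p^*_\bx>\alpha-\epsilon$, and $\bx\in\mathcal{L}_T$ implies $p^*_\bx\le\alpha+\epsilon$.
In both cases $e_\alpha(\bx)\le\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

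\subsection{Preparation of the proof}
We use two lemmas.
The first does not involve the GP, and the second is deterministic.

\begin{lemma}\label{lem:visit}
Suppose that {\rm(A1)} holds.
With probability 1, all $\bs_t$ lie in $\tilde D$, and every point of $\tilde D$ is the limit of a subsequence of $(\bs_t)$.
\end{lemma}
\begin{proof}
The first claim holds because $\tilde D$ carries every input distribution.
Consider the countably many open balls $B$ with rational center, rational radius and $\nu(B)>0$.
For each of them, the conditional probabilities in \eqref{eq:explore} are nonrandom, so the events $\{r_t=1,\ \bs_t\in B\}$, $t\ge1$, are independent.
Their probabilities have infinite sum by (A1).
By the second Borel--Cantelli lemma, with probability 1 every one of these balls contains $\bs_t$ for infinitely many $t$.
Each point of $\tilde D$ lies in arbitrarily small balls of this kind.
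\end{proof}

\begin{lemma}\label{lem:fixed}
Suppose that {\rm(A4)} holds.
If $\bs_1,\bs_2,\ldots\in\tilde D$ and a subsequence $(\bs_{t_j})$ converges to $\bs\in\tilde D$, then $\sigma_t^2(\bs)\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:update}, $\sigma_t^2(\bs)$ is nonincreasing in $t$, so it has a limit $v\ge0$.
Let $a_j=\sigma^2_{t_j-1}(\bs_{t_j})$ and $b_j=\sigma^2_{t_j}(\bs_{t_j})$ be the variances at $\bs_{t_j}$ just before and just after it is evaluated.
By (A4), $a_j-\sigma^2_{t_j-1}(\bs)\to0$ and $b_j-\sigma^2_{t_j}(\bs)\to0$, so $a_j\to v$ and $b_j\to v$.
The update \eqref{eq:update} at time $t_j$ and point $\bs_{t_j}$ reads $b_j=a_j-a_j^2/(a_j+\sigma^2)$.
Letting $j\to\infty$ gives
\[
v=v-\frac{v^2}{v+\sigma^2},
\]
and hence $v=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
By Lemmas~\ref{lem:visit} and \ref{lem:fixed}, with probability 1 we have $\sigma_t(\bs)\to0$ simultaneously for all $\bs\in\tilde D$.
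Fix $\xi>0$ and take $\delta_\xi$ from (A2).
Since $\Phi(z)(1-\Phi(z))=\Phi(z)\Phi(-z)\le\Phi(-|z|)\le1$,
\begin{equation}\label{eq:split}
\gamma_t^2(\bx)\le\int_D\1\bigl[|\mu_t(\bs)-h|<\delta_\xi\bigr]\,g_\bx(\bs)\,d\bs
+\int_{\tilde D}\Phi\Bigl(-\frac{\delta_\xi}{\sigma_t(\bs)}\Bigr)\,g_\bx(\bs)\,d\bs ,
\end{equation}
where the last integrand is read as $0$ if $\sigma_t(\bs)=0$.
For each of the finitely many $\bx$, the second integral tends to $0$ by bounded convergence.
Thus (A2) gives $\limsup_t\max_{\bx}\gamma_t^2(\bx)<\xi$ with probability 1.
Taking $\xi=1,\frac12,\frac13,\dots$, we obtain $\max_\bx\gamma_t(\bx)\to0$ with probability 1.

On this event there is a $t$ with $\beta^{1/2}\gamma_t(\bx)\le\epsilon$ for all $\bx\in\X$.
Then $\bx\in\mathcal{H}_t$ if $\mu_t^{(p)}(\bx)>\alpha$, and $\bx\in\mathcal{L}_t$ otherwise.
Hence $T\le t<\infty$.
\end{proof}

\section{Details of the Continuity Conditions}\label{app:cond}
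This section is not needed for Theorem~\ref{thm:conv}.
It compares (A3) with (A4).

\begin{lemma}
Condition {\rm(A3)} implies {\rm(A4)}, even when the inputs, including any initial training inputs, range over all of $D$.
\end{lemma}
\begin{proof}
Put $\Delta=\{k(\bs,\bs)-2k(\bs,\bs')+k(\bs',\bs')\}^{1/2}$ and $\bm{w}=\bm{k}_t(\bs)-\bm{k}_t(\bs')$.
The triangle inequality for standard deviations and \eqref{eq:post} give
\[
|\sigma_t(\bs)-\sigma_t(\bs')|^2\le k_t(\bs,\bs)-2k_t(\bs,\bs')+k_t(\bs',\bs')=\Delta^2-\bm{w}^\top\bm{C}_t^{-1}\bm{w}\le\Delta^2 .
\]
As $\sigma_t^2(\bs)\le k(\bs,\bs)$, it follows that $|\sigma_t^2(\bs)-\sigma_t^2(\bs')|\le\Delta\,(2k(\bs,\bs)^{1/2}+\Delta)$.
This bound does not depend on the data, and by (A3) it tends to $0$ as $\bs'\to\bs\in\tilde D$.
\end{proof}

The converse is false, so Theorem~\ref{thm:conv} admits more kernels than the original statement.
Take $k(\bs,\bs')=c(\bs)c(\bs')$, where $c:D\to\{-1,1\}$ is measurable and is discontinuous at a point of $\tilde D$.
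Then (A3) fails.
With no initial data, $\sigma_t^2$ is the constant $\sigma^2/(t+\sigma^2)$, so (A4) holds.

Finally, (A3) and (A4) cannot both be deleted.
Take $k(\bs,\bs')=\1[\bs=\bs']$, $h=1$ and $\eta_t=1$.
Away from the finitely many evaluated inputs, $\mu_t=0$ and $\sigma_t=1$.
Thus (A1) holds, (A2) holds with $\delta_\xi=1/2$, and every $Q_t(\bx)$ has center $\Phi(1)$ and half-width $\{\beta\Phi(1)\Phi(-1)\}^{1/2}$.
If $\alpha=\Phi(1)$ and $\epsilon$ is smaller than this half-width, no candidate is ever classified.

\end{document}
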